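\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cen}{cen}

\title{Subquadratic-Time Planning for Average Reward and Discounted MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the time needed to compute an $\varepsilon$-optimal policy of a Markov decision process with $S$ states, $A$ actions and $N$ nonzero transition probabilities. For every fixed $\eta>0$, we give a randomized algorithm that uses
\[ \tO\big(N(SA)^{0.9}+(SA)^{1.9+\eta}\big)\le \tO\big(N^{1.9+\eta}\big) \]
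arithmetic operations. It applies to discounted MDPs (DMDPs) and to weakly communicating average reward MDPs (AMDPs). The accuracy, the effective horizon and the span $H$ of the optimal bias enter only through logarithms, and $H$ need not be known. To our knowledge this is the first such bound that is subquadratic in the input size. For sparse MDPs, the previous ones came from general linear programming and took at least matrix multiplication time. The analysis rests on a structural property of the Newton systems of an MDP. After preconditioning by policy evaluation, each is given by a matrix that splits, for every $k$, into a part of rank $\tO(k)$ and a part whose rows and columns have $\ell_1$-norm $O(SA/k)$.
\end{abstract}

\section{Introduction}

A standard way to find a good policy in an average reward MDP is to reduce the problem to a discounted one. Wang, Wang and Yang \cite{WWY} showed that an effective horizon $(1-\gamma)^{-1}$ of order $H/\varepsilon$ suffices, where $H$ is the span of the optimal bias. This removed the worst-case mixing time from the reduction of \cite{JS}. Their learner draws samples from a generative model, builds an empirical DMDP, and solves it by value iteration.

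The statistical part of this scheme is now well understood. Its sample complexity is $\widetilde\Theta(SAH\varepsilon^{-2})$ \cite{ZC24}. The logarithmic factor is known for non-adaptive sampling \cite{ZC26a}, and model-free methods attain the same rate up to logarithms \cite{ZC26b,MF26}.

The computational part, which is to solve a given MDP, is much less understood. Value iteration reads the input about $H/\varepsilon$ times, so it is slow whenever the span is large or the accuracy is high. Interior point methods depend on $H/\varepsilon$ only logarithmically, but they treat the MDP as a general linear program. Even if every state has two actions and every action has two successors, their best known running time is at least $S^{\omega}$, where $\omega\ge 2$ is the exponent of matrix multiplication. In contrast, a single policy can be evaluated in nearly linear time at any horizon \cite{CKKPPRS}. It is therefore natural to ask whether an MDP can be solved in subquadratic time, without any polynomial dependence on the horizon.

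We show that it can. Our algorithm runs in time $\tO(N^{1.9+\eta})$ for every fixed $\eta>0$. It makes no assumption on mixing or on the shape of the transition graph, and it does not use fast matrix multiplication. Table~\ref{tab} compares it with earlier results.

\subsection{Related works}

Variance reduction lowers the cost of value iteration \cite{SWWY,JKSW}, but the resulting bounds remain polynomial in $(1-\gamma)^{-1}$. Policy iteration is strongly polynomial for a fixed discount factor \cite{Ye}, and it can take exponentially many steps in the average reward setting \cite{Fearnley}.

The bounds with logarithmic dependence on the horizon come from linear programming \cite{LS14,LS15,CLS,JSWZ,BLLSSSW}; see \cite{SWWY,JKSW} for their application to MDPs. All of these maintain a dense inverse and spend $\Omega(S^2)$ time.

Deterministic MDPs are easier. They have an $O(SN)$ algorithm \cite{MTZ}. Their Newton matrices are symmetric M-matrices, so the technique of \cite{DS} also gives $\tO(N^{3/2})$. With stochastic transitions the Newton matrices lose this sign pattern. Several slight generalizations of Laplacian systems are as hard as general linear systems \cite{KZ}, so sparsity alone is unlikely to help. We use in addition that the weights on the central path form an occupancy measure.

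\subsection{Approach}

We first reduce to $n=O(SA)$ states with two actions each. A short-step interior point method, in the form of \cite{RV}, then takes $\tO(\sqrt n)$ Newton steps. Each iterate is the occupancy measure of a randomized policy. We precondition the Newton system with the evaluation equations of this policy, and call the preconditioned matrix $K^\top K$. This is similar in spirit to tree and basis preconditioners \cite{MOT,ST}.

The main new fact is an entrywise bound on $K$ (Lemma~\ref{lem:hit}). Fix a set of terminal states. Up to a correction whose rank is proportional to the number of terminals, each entry of $K$ is at most twice a hitting probability of the time-reversed chain stopped at the terminals. With $k$ random terminals, a trajectory visits only about $n/k$ \emph{distinct} states before it stops, however long it runs. This is why the horizon disappears. Random terminals, and terminal sets of low congestion, were used for undirected electrical flows in \cite{DGGP,AMV}.

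It follows that only $\tO(k)$ singular values of $K$ exceed $O(n/k)$. Removing them with a dense $k\times k$ inverse leaves about $n/k$ iterations, each of cost $N+k^2$. The best choice of $k$ then gives quadratic total time for sparse MDPs. To do better, we use the entrywise bound a second time. The $k\times k$ matrix obtained by sampling rows and columns of $K$ is close to a low-rank matrix plus a sparse one, and so it can be applied in time about $k^{5/3}$. A recursion lets us take $k=n^{3/5}$, which leaves $n^{2/5}$ iterations per Newton step.

The tools in this last part are known. We use ridge leverage score sampling \cite{CMM} with sketched scores \cite{SS}, entrywise sparsification \cite{AHK,BKKS}, recursive preconditioning that alternates between rows and columns \cite{ST,DMY,DSid}, and lazy low-rank updates \cite{Karmarkar}.

\begin{table}[t]
\centering
\caption{Time to compute an $\varepsilon$-optimal policy of a given DMDP, up to logarithmic factors. For AMDPs, replace $(1-\gamma)^{-1}$ by $H/\varepsilon$. Here $\omega'=\max\{\omega,2+1/18\}$.\label{tab}}
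\begin{tabular}{lll}
\toprule
Method & Time & Sparse case, $N=O(S)$\\
\midrule
Value iteration & $N(1-\gamma)^{-1}$ & $S(1-\gamma)^{-1}$\\
Variance reduction \cite{JKSW} & $N+SA(1-\gamma)^{-2}$ & $S(1-\gamma)^{-2}$\\
\midrule
Interior point \cite{LS14,LS15} & $N\sqrt S+S^{2.5}$ & $S^{2.5}$\\
Interior point \cite{BLLSSSW} & $S^2A+S^{2.5}$ & $S^{2.5}$\\
Interior point \cite{CLS,JSWZ} & $(SA)^{\omega'}$ at best & $S^{\omega'}$ at best\\
\textbf{This work} & $N(SA)^{0.9}+(SA)^{1.9+\eta}$ & $S^{1.9+\eta}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\paragraph{Markov decision process}
An MDP has $S$ states, $A\ge2$ actions, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. The kernel is given as a list of its $N\ge SA$ nonzero entries. For $\gamma\in(0,1]$, let
\[ (\Phi_\gamma v)(s):=\max_a\{r(s,a)+\gamma P_{s,a}v\}. \]
A policy is greedy for $\Phi_\gamma v$ if it attains these maxima. We write $sp(v):=\max_s v(s)-\min_s v(s)$. The standard facts quoted below can be found in \cite{Puterman}.

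\paragraph{Discounted MDP}
For $\gamma<1$, let $V_\gamma^\pi$ be the discounted value of a policy $\pi$. The optimal value $V_\gamma^*$ is the fixed point of $\Phi_\gamma$. The policy $\pi$ is $\varepsilon$-optimal if $V^\pi_\gamma\ge V_\gamma^*-\varepsilon$ at every state. This holds if $\pi$ is greedy for $\Phi_\gamma v$ and $\|v-V^*_\gamma\|_\infty\le(1-\gamma)\varepsilon/2$.

\paragraph{Average reward MDP}
The gain of a stationary policy is $\rho^\pi=P_\pi^*r_\pi$, where $P_\pi^*$ is the limiting matrix of its chain. In a weakly communicating MDP the optimal gain $\rho^*$ is constant, and the equation $\rho^*+h^*=\Phi_1h^*$ has a solution. We let $H:=\max\{1,sp(h^*)\}$ for any such solution. The policy $\pi$ is $\varepsilon$-optimal if $\rho^\pi\ge\rho^*-\varepsilon$ at every state.

\paragraph{Binary form}
Given a DMDP, let $d:=\lceil\log_2A\rceil$ and $\beta:=(1-\gamma)/d$. Duplicate some actions once, so that there are $2^d$ of them. Replace each state by a complete binary tree with $d$ levels of decisions. An action above the last level has reward $0$ and moves to a child with weight $1-\beta$. An action on the last level stands for an original pair $(s,a)$. It has reward $r(s,a)$ and moves to the roots with weights $\gamma(1-\beta)^{1-d}P_{s,a}$.

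The result has $n\le2SA$ states with two actions each. Its reward vector is again denoted by $r\in[0,1]^{2n}$. Its weights form a nonnegative matrix $Q\in\R^{2n\times n}$ with $O(N)$ nonzero entries. The row sums of $Q$ are at most $1-\beta$, because $(1-\beta)^d\ge\gamma$. Hence
\begin{equation}\label{eq:binary}
 w^*(s)=\max_{a\in\{1,2\}}\{r(s,a)+Q_{s,a}w^*\}
\end{equation}
has a unique solution. On the roots it equals $(1-\beta)^{d-1}V_\gamma^*$, and $(1-\beta)^{d-1}\ge 1/3$.

\paragraph{Flows}
Let $J\in\R^{n\times 2n}$ sum over actions, so that $(Jx)_s=x_{s,1}+x_{s,2}$. Let $B:=J^\top-Q$. The linear program of the MDP maximizes $r^\top x$ subject to $B^\top x=\one$ and $x\ge0$. We call $x\in\R^{2n}$ a \emph{flow} if $x>0$ and $B^\top x\in[\frac12,2]^n$, and we write $X=\diag(x)$. Since $Jx\ge B^\top x$ and $B\one\ge\beta\one$, every flow satisfies
\begin{equation}\label{eq:flow}
 Jx\ge\tfrac12\one,\qquad \|x\|_1\le 2n/\beta .
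\end{equation}
For $b>0$, the occupancy measure of the uniform policy is $\bar x(b):=\frac12J^\top(I-\frac12JQ)^{-\top}b$. It satisfies $B^\top\bar x(b)=b$ and $\bar x(b)\ge\frac12J^\top b$.

\paragraph{Model of computation}
Time is the number of arithmetic operations, including comparisons, square roots and random draws. Fix a constant $\eta\in(0,1)$. For $\varepsilon,\delta\in(0,1)$ let
\[ \Lambda:=\frac{N}{(1-\gamma)\varepsilon\delta}. \]
The notation $\tO$ hides a factor $(\ln\Lambda)^{O(1)}$, and all constants may depend on $\eta$. ``With high probability'' means with probability at least $1-\Lambda^{-C}$, for any desired constant $C$. Unmarked norms are Euclidean or spectral.

\begin{definition}\label{def:cost}
A matrix $M$ is \emph{polynomially bounded} if $\|M\|\le\Lambda^{O(1)}$. It has \emph{cost} $t$ if, for every constant $C$ and every vector $y$, one can compute in time $\tO(t)$ a vector $y'$ that satisfies $\|y'-My\|\le\Lambda^{-C}\|y\|$ with high probability.
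\end{definition}

Costs add under sums and products of a bounded number of polynomially bounded matrices.

\section{Main results}

Our main result solves a DMDP with only logarithmic dependence on the horizon.

\begin{theorem}\label{thm:D}
(Main Result - Discounted MDP)
Fix $\eta\in(0,1)$. For any DMDP and any $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a deterministic $\varepsilon$-optimal policy and a vector $\widehat V$ with $\|\widehat V-V^*_\gamma\|_\infty\le\varepsilon$, in time
\[ \big(N(SA)^{0.9}+(SA)^{1.9+\eta}\big)\cdot\mathrm{polylog}\frac{N}{(1-\gamma)\varepsilon\delta}. \]
\end{theorem}

The only algorithm that we use as a black box is policy evaluation in nearly linear time. It is a special case of the solver for row or column diagonally dominant systems in \cite{CKKPPRS}, which builds on the reductions of \cite{CKPPSV}.

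\begin{lemma}\label{lem:oracle}
(\cite{CKKPPRS,CKPPSV})
Let $M$ be a polynomially bounded square matrix with $O(N)$ nonzero entries. Suppose its off-diagonal entries are nonpositive and its row sums are at least $\Lambda^{-O(1)}$. Then $M^{-1}$ and $M^{-\top}$ have cost $N$.
\end{lemma}

\begin{algorithm}[t]
\caption{Path Following Preconditioned by Policy Evaluation}\label{alg}
\begin{algorithmic}[1]
\Require A DMDP, accuracy $\varepsilon$, failure probability $\delta$; below, $C$ is a large constant;
\Ensure A value estimate and an $\varepsilon$-optimal policy;
\State Build the binary form. Set $\alpha=\frac1{8\sqrt{2n}}$, $\mu_0=\frac{\beta}{40n}$ and $\mu_1=\frac{36}{\beta(1-\gamma)\varepsilon}$;
\State Compute $x$ within $\Lambda^{-C}$ of $\bar x(\one)$;
\State Form a list of cost vectors. Start from $X^{-1}\one$, and multiply by $1-\alpha$ until the sup-norm is at most $\mu_0$. Continue with $-\mu r$ for $\mu=\mu_0,(1+\alpha)\mu_0,(1+\alpha)^2\mu_0,\dots$, until $\mu\ge\mu_1$;
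\For{each $c$ in the list}
\State At the first step, and then every $\lfloor n^{1/5}\rfloor$ steps, preprocess $x$ by Lemma~\ref{lem:ridge};
\State By Lemma~\ref{lem:newton}, compute $v$ within $\Lambda^{-C}$ of $(B^\top X^2B)^{-1}B^\top X(\one-Xc)$;
\State Set $z=X(c+Bv)-\one$ and update $x\gets X(\one-z)$;
\EndFor
\State Output $\widehat V=v/(\mu(1-\beta)^{d-1})$ restricted to the roots, and a greedy policy for $\Phi_\gamma\widehat V$.
\end{algorithmic}
\end{algorithm}

Since the horizon now costs only logarithms, so does the reduction from AMDPs to DMDPs.

\begin{theorem}\label{thm:A}
(Main Result - Average Reward MDP)
Fix $\eta\in(0,1)$. There is an algorithm, which is not given $H$, with the following guarantee. For any weakly communicating MDP and any $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it returns a deterministic stationary policy $\pi$ with $\rho^\pi\ge\rho^*-\varepsilon$, in time
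\[ \big(N(SA)^{0.9}+(SA)^{1.9+\eta}\big)\cdot\mathrm{polylog}\frac{NH}{\varepsilon\delta}. \]
\end{theorem}

An empirical MDP has no more nonzero transitions than the true one. Theorem~\ref{thm:D} can therefore serve as the planning step of the plug-in learners in \cite{WWY,ZC24,ZC26a}. The computation after sampling then depends on $H/\varepsilon$ only through logarithms.

\section{Analysis}

This section states the lemmas, explains them, and derives the two theorems. The lemmas are proved in Appendix~\ref{app}.

\paragraph{Additional Notation}
Fix a flow $x$, and define
\[ L:=JXB\in\R^{n\times n},\qquad K:=XBL^{-1}\in\R^{2n\times n}. \]
Then $B^\top X^2B=L^\top K^\top KL$ and $JK=I$. Up to a scaling of its rows, $L$ is the evaluation matrix of the policy $\pi(a|s)\propto x_{s,a}$. Its off-diagonal entries are nonpositive, and
\begin{equation}\label{eq:dd}
 L\one\ge\tfrac\beta2\one,\qquad L^\top\one=B^\top x\ge\tfrac12\one .
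\end{equation}
For a set $T$ of \emph{terminals}, let $Z_T$ be the inverse of the principal submatrix of $L$ on the complement of $T$, padded with zeros. By Lemma~\ref{lem:oracle}, the matrices $Z_T$ and $K$ and their transposes have cost $N$.

The \emph{backward walk} moves from $t$ to $t'\ne t$ with probability $-L(t',t)/L(t,t)$, and otherwise dies. By \eqref{eq:dd}, these probabilities sum to less than one. Let $p_T(t,s)$ be the probability that the backward walk from $t$ visits $s$ strictly before any visit to $T$. Time zero counts as a visit, so $p_T(t,s)=0$ if $s$ or $t$ is in $T$.

Finally, for any matrix $G$ we write $\cR(G):=I+G^\top G$, and $|G|$ denotes its entrywise absolute value.

\subsection{Structure of the Newton systems}

\begin{lemma}\label{lem:hit}
For every flow, every terminal set $T$, every $s\notin T$ and every $t$,
\[ p_T(t,s)=\frac{Z_T(s,t)}{Z_T(s,s)}\qquad\text{and}\qquad \sum_a\big|(XBZ_T)_{(s,a),t}\big|\le2p_T(t,s). \]
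In particular, taking $T=\emptyset$, every entry of $K$ has absolute value at most $2$.
\end{lemma}

\begin{proof}[Proof Idea]
The function $Z_Te_t$ is nonnegative and superharmonic outside $T$. So it can drop along an action at $s$ only in proportion to the probability of never returning to $s$. This escape probability cancels the expected number of returns. See Appendix~\ref{app:structure}.
\end{proof}

\begin{lemma}\label{lem:split}
For every flow and every real $k\in[1,n]$, one can construct in time $\tO(Nk)$, with high probability, a decomposition $K=K^{\rm low}+E$ with the following properties.
\begin{enumerate}
\item[(a)] $K^{\rm low}$ is a sum of $\tO(k)$ rank-one matrices. Their factors are polynomially bounded, and they are computed to any prescribed accuracy $\Lambda^{-C}$.
\item[(b)] Every entry of $|E|$ is at most $2$, and every row sum and column sum of $|E|$ is at most $32n/k$.
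\item[(c)] $E$ has cost $N$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Idea]
The matrix $L^{-1}-Z_T$ has rank at most $|T|$. Uniformly random terminals control the column sums. To control the row sums, we sample further terminals from the states that are still hit too often. Each such round halves the number of these states. See Appendix~\ref{app:structure}.
\end{proof}

\subsection{Solving the Newton systems}

\begin{lemma}\label{lem:ridge}
For every flow, after preprocessing in time $\tO(Nn^{3/5})$, with high probability the matrix $(n^{4/5}I+K^\top K)^{-1}$ has cost $N+n^{1+\eta}$.
\end{lemma}

\begin{proof}[Proof Idea]
Sampling rows and columns replaces $K/\ell$ by a matrix of dimension about $k=n/\ell$. Apply Lemma~\ref{lem:split} with rank $k^{2/3}$. The sampled remainder can be sparsified to about $k^{5/3}$ entries, and the sampled low-rank part has the same size. We start at $k=n^{3/5}$ and recurse, each time multiplying $\ell$ by a small power of $n$. See Appendix~\ref{app:solve}.
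\end{proof}

The preprocessing is too slow to repeat at every Newton step. The next lemma lets us reuse it.

\begin{lemma}\label{lem:newton}
Let $x$ and $x'$ be flows with entries at least $\Lambda^{-O(1)}$, and suppose $\|\ln x'-\ln x\|\le n^{1/5}$. If $x$ has been successfully preprocessed by Lemma~\ref{lem:ridge}, then $(B^\top X'^2B)^{-1}$ has cost $n^{2/5}(N+n^{1+\eta})$.
\end{lemma}

\begin{proof}[Proof Idea]
Since $JK=I$, we have $K^\top K\succeq\frac12I$. So adding $n^{4/5}I$ changes this matrix by a factor of at most $O(n^{4/5})$, which costs $\tO(n^{2/5})$ iterations. Only $O(n^{2/5})$ coordinates of the flow have changed by more than a factor of $2$, and a low-rank update accounts for them. See Appendix~\ref{app:solve}.
\end{proof}

\subsection{From Newton steps to policies}

\begin{lemma}\label{lem:path}
Suppose lines 2 and 6 of Algorithm~\ref{alg} meet their stated accuracy. Then the algorithm takes $\tO(\sqrt n)$ steps. Every iterate is a flow with entries at least $\Lambda^{-O(1)}$, and each step changes $\ln x$ by at most $1$ in Euclidean norm. The output satisfies $\|\widehat V-V^*_\gamma\|_\infty\le(1-\gamma)\varepsilon/2$.
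\end{lemma}

\begin{proof}[Proof Idea]
This is the analysis of \cite{RV}, with the small feasibility errors absorbed into $B^\top x$. See Appendix~\ref{app:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
By Lemma~\ref{lem:path}, applied step by step, the current flow and the most recently preprocessed flow always satisfy the assumptions of Lemma~\ref{lem:newton}. There are $\tO(n^{1/2})$ steps and $\tO(n^{3/10})$ preprocessing calls. The total time is
\[ \tO\big(n^{3/10}\cdot Nn^{3/5}+n^{1/2}\cdot n^{2/5}(N+n^{1+\eta})\big)=\tO\big(Nn^{9/10}+n^{19/10+\eta}\big), \]
and $n\le2SA$. Each randomized call uses fresh randomness, so by a union bound all of them succeed with probability at least $1-\delta$. Lemma~\ref{lem:path} gives the accuracy of $\widehat V$, and hence that of its greedy policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We combine the span argument behind the reduction of \cite{WWY} with the classical stopping rule of value iteration. For $i=1,2,\dots$, set $\gamma=1-2^{-i}$. Use Theorem~\ref{thm:D}, with failure probability $2^{-i}\delta$, to compute $\widehat V$ within $\varepsilon/8$ of $V_\gamma^*$. Put $u=\gamma\widehat V$. If $sp(\Phi_1u-u)\le\varepsilon$, stop and return a policy $\pi$ that is greedy for $\Phi_1u$.

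Every stationary policy $\pi'$ satisfies $\rho^{\pi'}=P^*_{\pi'}(r_{\pi'}+P_{\pi'}u-u)$. Hence
\[ \rho^*\le\max_s(\Phi_1u-u)(s),\qquad \rho^\pi\ge\min_s(\Phi_1u-u)(s), \]
and the returned policy is $\varepsilon$-optimal.

To bound the number of rounds, shift $h^*$ so that $0\le h^*\le H$. Then
\[ \rho^*+h^*-(1-\gamma)H\le\Phi_\gamma h^*\le\rho^*+h^*. \]
By monotonicity of $\Phi_\gamma$, the vector $V_\gamma^*-h^*-\rho^*/(1-\gamma)$ has entries in $[-H,0]$. So $sp(V^*_\gamma)\le2H$. Moreover, $\Phi_1u-u=\Phi_\gamma\widehat V-\gamma\widehat V$ is within $\varepsilon/4$ of $(1-\gamma)V_\gamma^*$. Its span is therefore at most $2^{1-i}H+\varepsilon/2$, and the algorithm stops by round $\lceil\log_2(4H/\varepsilon)\rceil$.
\end{proof}

\section{Relationship Between Different Parameter Regimes}

\subsection{Horizon and sparsity}

Ignore logarithmic factors, and take $\eta$ small. Our bound improves on value iteration once the effective horizon exceeds $(SA)^{0.9+\eta}$.

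To compare with interior point methods, let $A=O(1)$. Our bound improves on all of those in Table~\ref{tab} when $N\le S^{\omega'-0.9-c}$ for a constant $c>0$. This range includes every MDP with $N\le S^{1.1}$, whatever the value of $\omega$. For dense kernels, the bound of \cite{BLLSSSW} remains better.

Our logarithmic factors have a large degree, which depends on $\eta$. These comparisons are therefore asymptotic, and they assume $\ln\Lambda=S^{o(1)}$.

\subsection{The decomposition is tight}

The order $n/k$ in Lemma~\ref{lem:split} cannot be improved, up to logarithms. Place $n\ge3$ states on a cycle. Let the two actions move left and right with weight $1-\beta$, and take the flow $x=\one/(2\beta)$. The Fourier modes diagonalize $K^\top K$. On the mode with angle $\varphi=2\pi j/n$, where $1\le j\le n/2$, the singular value of $K$ is
\[ \frac{\sqrt2\,|1-(1-\beta)e^{\mathrm i\varphi}|}{2(1-(1-\beta)\cos\varphi)}\ \longrightarrow\ \frac1{\sqrt2\sin(\pi j/n)}>\frac n{5j}\qquad(\beta\to0). \]
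For small $\beta$ and $k\le n/2$, subtracting any matrix of rank less than $k$ thus leaves a remainder of norm greater than $n/(5k)$. Some row or column of the remainder then has $\ell_1$-norm greater than $n/(5k)$. This limits the decomposition only. It is not a lower bound on the time to solve an MDP.

\section{Conclusion}

We have shown that discounted MDPs and weakly communicating average reward MDPs can be solved in $\tO(N^{1.9+\eta})$ arithmetic operations, with only logarithmic dependence on the horizon, the bias span and the accuracy. The algorithm is randomized and is not strongly polynomial. Its linear solves need only inverse-polynomial accuracy, but we have not carried out a full analysis of its bit complexity. We do not expect the exponent $1.9$ to be optimal. A nearly linear time solver for $B^\top X^2B$, for flows $x$, would give a total time of $\tO(N\sqrt{SA})$.

\appendix

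\section{Proofs of the lemmas}\label{app}

\subsection{Standard tools}

Let $\lambda$ be an integer of order $\ln\Lambda$, with a sufficiently large constant. We use three concentration bounds, each of which holds with high probability.
\begin{itemize}
\item \emph{Chernoff.} A sum of independent variables in $[0,M]$, with total mean $m$, is at most $2m+\lambda M$.
\item \emph{Matrix Bernstein} \cite{Tropp}. Let $Y_j$ be independent centered matrices of dimension $O(n)$. If every $\|Y_j\|$, as well as $\|\sum_j\mathbb E Y_jY_j^\top\|$ and $\|\sum_j\mathbb EY_j^\top Y_j\|$, is at most $1/\lambda$, then $\|\sum_jY_j\|\le1/2$.
\item \emph{Johnson--Lindenstrauss} \cite{Achlioptas}. Let $\Pi$ have $\lambda$ rows and independent uniform entries $\pm\lambda^{-1/2}$. It preserves the squared norms of any $O(n)$ fixed vectors within a factor $1\pm\frac14$. So all column norms of a matrix $M$ can be estimated from $\lambda$ multiplications by $M^\top$.
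\end{itemize}

We also need preconditioned iteration with inexact multiplications.

\begin{lemma}\label{lem:precond}
Let $0\prec W_1\preceq W_2\preceq\kappa W_1$, where $2\le\kappa\le\Lambda^{O(1)}$. Suppose both matrices and their inverses are polynomially bounded. If $W_1$ and $W_2^{-1}$ have cost $t$, and $t$ is at least their dimension, then $W_1^{-1}$ has cost $\sqrt\kappa\,t$.
\end{lemma}

\begin{proof}
Let $\nu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. To solve $W_1y=b$, run the heavy-ball iteration
\[ y_{j+1}=y_j+(1+\nu)^2W_2^{-1}(b-W_1y_j)+\nu^2(y_j-y_{j-1}),\qquad y_0=y_{-1}=0. \]
Use a $W_2$-orthonormal eigenbasis of $W_2^{-1}W_1$. For an eigenvalue $\xi\in[1/\kappa,1]$, the error obeys
\[ e_{j+1}=(1+\nu^2-(1+\nu)^2\xi)e_j-\nu^2e_{j-1}. \]
The first coefficient has absolute value at most $2\nu$, so both characteristic roots have modulus $\nu$. The initial error is thus multiplied by $O((j+1)\nu^j)$ after $j$ steps, and so is any error introduced $j$ steps earlier. Hence $\tO(\sqrt\kappa)$ steps suffice. The errors of the individual steps are amplified, in total, by $O((1-\nu)^{-2})=O(\kappa)$ in the $W_2$-norm. With a large enough accuracy exponent in each multiplication, induction shows that the iterates stay within $\Lambda^{O(1)}\|b\|$ and that the final error is as required.
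\end{proof}

Write $W\asymp W'$ if each of $W,W'$ is at most a constant multiple of the other in the semidefinite order. We will use three elementary facts:
\begin{gather}
\|G-G'\|\le1\ \Longrightarrow\ \cR(G)\asymp\cR(G')\ \text{ and }\ \cR(G^\top)\asymp\cR(G'^\top),\label{eq:close}\\
\cR(G)^{-1}=I-G^\top\cR(G^\top)^{-1}G,\label{eq:flip}\\
\cR(G)\preceq\theta^2\cR(G/\theta)\preceq\theta^2\cR(G)\qquad(\theta\ge1).\label{eq:scale}
\end{gather}
The first follows from $\|Gy\|^2\le2\|G'y\|^2+2\|y\|^2$.

\subsection{Lemmas on the structure}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
We use a minimum principle: if $y\ge0$ on a set and $Ly\ge0$ outside it, then $y\ge0$ everywhere. Indeed, a negative minimum at a state $s$ would give $(Ly)_s\le y_s(L\one)_s<0$. In particular $Z_T\ge0$. For $s\notin T$, the identity $(LZ_Te_s)_s=1$ then gives $Z_T(s,s)\ge1/L(s,s)>0$.

Fix $s\notin T$. The function $g(t)=Z_T(s,t)/Z_T(s,s)$ equals $1$ at $s$ and $0$ on $T$. At every other $t$ it satisfies $\sum_{t'}g(t')L(t',t)=0$. These are the first-step equations for $p_T(\cdot,s)$. Their solution is unique, because the backward walk is strictly substochastic. This proves the first claim.

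For the second claim we may assume $t\notin T$. Let
\[ v=Z_Te_t,\qquad u=Z_Te_s/Z_T(s,s). \]
Apply the minimum principle with the set $T\cup\{s\}$, first to $\one-u$ and then to $v-v(s)u$. It gives $u\le\one$ and $v\ge v(s)u$. The entries that we must bound therefore satisfy
\[ y_a:=x_{s,a}\big(v(s)-Q_{s,a}v\big)\le v(s)\,x_{s,a}(1-Q_{s,a}u), \]
and the right side is nonnegative. Since $u(s)=1$, summing over $a$ gives
\[ \sum_a\max\{y_a,0\}\le v(s)(Lu)_s=\frac{Z_T(s,t)}{Z_T(s,s)}. \]
Finally, $\sum_ay_a=(Lv)_s\ge0$. So the negative parts sum to at most the positive parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Define the \emph{load} $m_T(s):=\sum_tp_T(t,s)$. Both $p_T$ and $m_T$ can only decrease when $T$ grows.

\emph{Estimating loads.} For $s\notin T$, Lemma~\ref{lem:hit} gives $m_T(s)=(Z_T\one)_s/Z_T(s,s)$. One solve gives all the numerators. For the denominators, note that for every $y$,
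\[ y^\top Ly=\frac12\sum_{t\ne t'}|L(t,t')|(y_t-y_{t'})^2+\frac12\sum_t(L\one+L^\top\one)_t\,y_t^2=\|\Psi y\|^2, \]
where $\Psi$ is an explicit matrix with $O(N)$ nonzero entries. Taking $y=Z_Te_s$ gives $Z_T(s,s)=\|\Psi Z_Te_s\|^2$. These column norms can be estimated by Johnson--Lindenstrauss, as is done for commute times in \cite{CKPPSV}. All numerators and denominators are at least $1/L(s,s)\ge\Lambda^{-O(1)}$, so the errors of the solves are negligible. Thus in time $\tO(N)$ we obtain estimates $\widehat m_T(s)\in[\frac12m_T(s),2m_T(s)]$ for all $s$.

\emph{Choosing terminals.} Start with $T=\emptyset$, and let $U$ contain all states. While $U\ne\emptyset$, do the following.
\begin{enumerate}
\item Add each element of $U$ to $T$ independently with probability $\min\{1,\lambda k/|U|\}$.
\item Replace $U$ by $\{s\in U\setminus T:\widehat m_T(s)>8n/k\}$.
\end{enumerate}
We claim that after step 1, with high probability,
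\begin{equation}\label{eq:trace}
\sum_{s\in U}p_T(t,s)\le2|U|/k\qquad\text{for all }t.
\end{equation}
Fix a trajectory of the backward walk from $t$, run without regard to $T$. List the distinct elements of $U$ on it in order of first visit. If more than $|U|/k$ of them come before the first visit to $T$, then none of the first $\lceil|U|/k\rceil$ was sampled. This has probability at most $e^{-\lambda}$. Averaging over the trajectory and using Jensen's inequality,
\[ \mathbb E_T\max\Big\{\sum_{s\in U}p_T(t,s)-\frac{|U|}k,\ 0\Big\}\le|U|e^{-\lambda}. \]
By Markov's inequality and a union bound, \eqref{eq:trace} fails with probability at most $nke^{-\lambda}$.

Summing \eqref{eq:trace} over $t$ gives $\sum_{s\in U}m_T(s)\le2n|U|/k$. Each state kept in step 2 has load greater than $4n/k$, so $|U|$ at least halves. There are thus $O(\ln n)$ rounds, and by Chernoff $|T|=\tO(k)$ at the end. A state that leaves $U$ has load at most $16n/k$. By monotonicity, and by \eqref{eq:trace} in the first round, the final set satisfies
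\begin{equation}\label{eq:twosided}
\sum_sp_T(t,s)\le\frac{2n}k\ \text{ for all }t,\qquad \sum_tp_T(t,s)\le\frac{16n}k\ \text{ for all }s.
\end{equation}

\emph{The decomposition.} Let $E$ be $XBZ_T$ with the rows $(s,a)$, $s\in T$, set to zero. Lemma~\ref{lem:hit} and \eqref{eq:twosided} give (b), and Lemma~\ref{lem:oracle} gives (c). The matrix $\Gamma=I-LZ_T$ has nonzero rows only in $T$, and $K\Gamma=K-XBZ_T$. Hence
\[ K-E=\sum_{s\in T}(Ke_s)(e_s^\top\Gamma)+\sum_{s\in T}\sum_ae_{(s,a)}\big(e_{(s,a)}^\top XBZ_T\big). \]
There are $3|T|$ terms. Each factor is polynomially bounded and takes at most one solve, which proves (a).
\end{proof}

\subsection{Lemmas on the solver}\label{app:solve}

We first record two sampling lemmas, which are versions of results in \cite{CMM} and \cite{AHK,BKKS}.

\begin{lemma}\label{lem:rows}
Let $F$ be a matrix of dimension $O(n)$ with rows $F_j$. Define its scores by $\tau_j:=F_j\cR(F)^{-1}F_j^\top$. Keep each row $j$ independently with a probability $q_j\ge\min\{1,\lambda\tau_j\}$, and multiply it by $q_j^{-1/2}$. Call the result $RF$. With high probability, $\cR(RF)\asymp\cR(F)$. Moreover, for every matrix $F'$ of the same size,
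\begin{equation}\label{eq:dim}
\sum_j\tau_j\le\operatorname{rank}(F')+\|F-F'\|_{\rm F}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y_j=\cR(F)^{-1/2}F_j^\top$, so that $\|y_j\|^2=\tau_j$ and $\sum_jy_jy_j^\top\preceq I$. Let $\chi_j$ indicate that row $j$ is kept, and put $Y_j=(\chi_j/q_j-1)y_jy_j^\top$. This vanishes if $q_j=1$. Otherwise $\|Y_j\|\le1/\lambda$ and $\mathbb EY_j^2\preceq y_jy_j^\top/\lambda$. Matrix Bernstein gives $\frac12\cR(F)\preceq\cR(RF)\preceq\frac32\cR(F)$.

For \eqref{eq:dim}, write $\sum_j\tau_j=\sum_i\sigma_i^2/(1+\sigma_i^2)$ in terms of the singular values of $F$. Bound the largest $\operatorname{rank}(F')$ terms by $1$. Bound the others by $\sigma_i^2$, and apply the Eckart--Young theorem.
\end{proof}

\begin{lemma}\label{lem:entries}
Let $M$ be an explicit matrix with at most $m=O(n)$ rows and at most $m$ columns. Suppose $\|\,|M|\,\|\le\sigma$, where $\sigma\ge1$. In time $O(m^2)$ one can find, with high probability, a matrix $M'$ with $\tO(m\sigma^2)$ nonzero entries and $\|M'-M\|\le1/2$.
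\end{lemma}

\begin{proof}
Let $u=|M|\one$ and $u'=|M|^\top\one$. Keep the entry $(j,t)$ independently with probability
\[ q_{jt}=\min\{1,\lambda|M_{jt}|(1+u_j+u'_t)\}, \]
and divide it by $q_{jt}$. The error in each entry is centered and is at most $1/\lambda$ in absolute value. The variances in a nonzero row $j$ sum to at most $\sum_t|M_{jt}|/(\lambda u_j)=1/\lambda$, and the same holds for columns. Matrix Bernstein gives the error bound. The expected number of kept entries is at most
\[ \lambda(\one^\top u+\|u\|^2+\|u'\|^2)\le\lambda m(\sigma+2\sigma^2), \]
and Chernoff finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Let $i^*=\lceil1/\eta\rceil+1$ and $\theta=n^{3/(5(i^*-1))}\le n^\eta$. Set $\ell_0=1$. For $1\le i\le i^*$, define
\[ \ell_i=n^{2/5}\theta^{\,i-1},\qquad\theta_i=\ell_i/\ell_{i-1},\qquad k_i=n/\ell_i, \]
and put $k_0=n$. Thus $k_1=n^{3/5}$ and $k_{i^*}=1$. The number of levels is constant, so we may lose a polylogarithmic factor at each level.

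Before any further sampling, apply Lemma~\ref{lem:split} for each $k\in\{k_i,k_i^{2/3}:1\le i\le i^*\}$. This takes time $\tO(Nk_1)$. Denote the remainders by $E^{(k)}$.

\medskip\emph{Step 1: a chain of sampled matrices.}
Let $G_0=K$. For $i=1,\dots,i^*$, put $F_i=G_{i-1}/\theta_i$. Sample the rows of $F_i$ as in Lemma~\ref{lem:rows}, with probabilities
\begin{equation}\label{eq:prob}
q_j=\min\{1,\ \theta_i^{-1}+\lambda\widehat\tau_j\},\qquad\text{where }\ \tau_j\le\widehat\tau_j\le3\tau_j+1/n.
\end{equation}
This gives $R_iF_i$. Apply the same procedure to $(R_iF_i)^\top$, with its own scores, to sample columns. This gives $G_i=R_iF_iC_i$. The estimates $\widehat\tau_j$ are computed in Step 4. By Lemma~\ref{lem:rows},
\begin{equation}\label{eq:sampled}
\cR(R_iF_i)\asymp\cR(F_i),\qquad\cR(G_i^\top)\asymp\cR((R_iF_i)^\top).
\end{equation}
The term $\theta_i^{-1}$ in \eqref{eq:prob} ensures that $\|R_i\|^2\le\theta_i$ and $\|C_i\|^2\le\theta_i$.

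Apart from deleted rows and columns, which we regard as having weight zero,
\[ G_i=\diag(f_i)\,K\,\diag(g_i)/\ell_i . \]
Here $f_i$ and $g_i$ are nonnegative weight vectors, and their squared entries are at most $\ell_i$.

\medskip\emph{Step 2: sampling preserves the decompositions.}
Fix a vector $w\in[0,2]^{2n}$. Condition on everything before the rows of level $i$ are sampled. The variables $f_i(j)^2w_j$ are then independent, lie in $[0,2\ell_i]$, and have means $f_{i-1}(j)^2w_j$. By Chernoff,
\[ \sum_jf_i(j)^2w_j\le2\sum_jf_{i-1}(j)^2w_j+2\lambda\ell_i. \]
By induction, this sum is $\tO(\|w\|_1+\ell_i)$. The same argument applies to $g_i$. We use it for $w=\one$, and for every column or row of every $|E^{(k)}|$. These are $O(n)$ vectors, all fixed in advance.

Now let $f\in\{f_{i-1},f_i\}$, $g\in\{g_{i-1},g_i\}$ and $k\in\{k_i,k_i^{2/3}\}$, and write $E=E^{(k)}$. Since $\ell_i\le n/k$, we have shown that
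\begin{equation}\label{eq:weights}
\|f\|^2+\|g\|^2=\tO(n),\qquad\max_t\sum_jf(j)^2|E_{jt}|+\max_j\sum_tg(t)^2|E_{jt}|=\tO(n/k).
\end{equation}
For unit vectors $y$ and $y'$, the Cauchy--Schwarz inequality gives
\[ \sum_{j,t}y_jf(j)|E_{jt}|g(t)y'_t\le\Big(\sum_{j,t}y_j^2g(t)^2|E_{jt}|\Big)^{1/2}\Big(\sum_{j,t}(y'_t)^2f(j)^2|E_{jt}|\Big)^{1/2}=\tO(n/k). \]
Also $E_{jt}^2\le2|E_{jt}|$, so $\sum_{j,t}f(j)^2E_{jt}^2g(t)^2=\tO(n^2/k)$. Therefore $\widehat E:=\diag(f)E\diag(g)/\ell_i$ satisfies
\begin{equation}\label{eq:tail}
\|\,|\widehat E|\,\|=\tO(k_i/k),\qquad\|\widehat E\|_{\rm F}^2=\tO(k_i^2/k).
\end{equation}
Each of $F_i$, $R_iF_i$ and $G_i$ is the sum of such an $\widehat E$ and a matrix of rank $\tO(k)$.

\medskip\emph{Step 3: dimensions.}
Take $k=k_i$ in \eqref{eq:tail}. By \eqref{eq:dim}, the scores in each of the two samplings at level $i$ sum to $\tO(k_i)$. Suppose $G_{i-1}$ has $\tO(k_{i-1})$ rows and columns. Then the probabilities in \eqref{eq:prob} sum to $\tO(k_{i-1}/\theta_i+k_i)=\tO(k_i)$. By Chernoff and induction, $G_i$ has $\tO(k_i)$ rows and columns.

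\medskip\emph{Step 4: computing the scores.}
Let $F$ be $F_i$ or $(R_iF_i)^\top$. Both $F$ and $F^\top$ have cost $N$, because they are rescaled submatrices of $K$ or $K^\top$. The entries of $|K|$ are at most $2$, so \eqref{eq:weights} gives $\|F\|\le2\|f\|\|g\|/\ell_i=\tO(k_i)$. Apply Lemma~\ref{lem:precond}, with a multiple of the identity as preconditioner. It shows that $\cR(F)^{-1}$ has cost $Nk_i$. We have
\[ \tau_j=\left\|\begin{pmatrix}I\\F\end{pmatrix}\cR(F)^{-1}F^\top e_j\right\|^2. \]
So Johnson--Lindenstrauss estimates all the scores in time $\tO(Nk_i)$, within a factor $1\pm\frac14$ and an additive error of $1/(4n)$. Doubling these estimates and adding $1/(2n)$ gives the $\widehat\tau_j$ required in \eqref{eq:prob}.

\medskip\emph{Step 5: compressing the sampled matrices.}
For $i\ge1$, take $k=k_i^{2/3}$ in \eqref{eq:tail}. This writes $G_i$ as a matrix of rank $\tO(k_i^{2/3})$ plus a remainder $\widehat E$ with $\|\,|\widehat E|\,\|=\tO(k_i^{1/3})$.

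We obtain the factors of the first part by restricting and rescaling those from Lemma~\ref{lem:split}. They have $\tO(k_i^{5/3})$ entries in total. We compute the $\tO(k_i)$ columns of $\widehat E$ explicitly, in time $\tO(Nk_i)$. Lemma~\ref{lem:entries} then sparsifies the computed matrix to $\tO(k_i\cdot k_i^{2/3})$ entries, in time $\tO(k_i^2)\le\tO(Nk_i)$.

Adding the two parts gives a stored matrix $\widetilde G_i$. The errors of the solves can be made less than $1/2$ in total, so
\[ \|\widetilde G_i-G_i\|\le1. \]
Both $\widetilde G_i$ and its transpose have cost $c_i:=k_i^{5/3}$. Put $\widetilde G_0=K$ and $c_0=N$. This completes the preprocessing, in total time $\tO(Nk_1)=\tO(Nn^{3/5})$.

\medskip\emph{Step 6: the recursive solver.}
Let $U_i=R_i\widetilde G_{i-1}/\theta_i$. It and its transpose have cost $c_{i-1}$, and $\|U_i-R_iF_i\|\le\theta_i^{-1/2}\le1$. By \eqref{eq:close} and \eqref{eq:sampled},
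\begin{gather}
\cR(U_i^\top)\asymp\cR((R_iF_i)^\top)\asymp\cR(G_i^\top)\asymp\cR(\widetilde G_i^\top),\label{eq:chain1}\\
\cR(\widetilde G_{i-1}/\theta_i)\asymp\cR(F_i)\asymp\cR(R_iF_i)\asymp\cR(U_i).\label{eq:chain2}
\end{gather}
All these matrices are polynomially bounded and are at least $I$. Suppose $\cR(\widetilde G_i)^{-1}$ has cost $t_i\ge c_i$. Then each of the following matrices, in turn, has cost $t_i+c_{i-1}$:
\begin{itemize}
\item $\cR(\widetilde G_i^\top)^{-1}$, by \eqref{eq:flip};
\item $\cR(U_i^\top)^{-1}$, by \eqref{eq:chain1} and Lemma~\ref{lem:precond};
\item $\cR(U_i)^{-1}$, by \eqref{eq:flip};
\item $\cR(\widetilde G_{i-1}/\theta_i)^{-1}$, by \eqref{eq:chain2} and Lemma~\ref{lem:precond}.
\end{itemize}
For $i\ge2$ we have $\theta_i=\theta$. Then \eqref{eq:scale} and Lemma~\ref{lem:precond} show that we may take
\[ t_{i-1}=\theta\,(t_i+k_{i-1}^{5/3}). \]
The last matrix has dimension $\tO(1)$ and is inverted directly, so we may take $t_{i^*}=1$. Since $\theta k_i^{5/3}\le k_{i-1}^{5/3}$, the recurrence gives $t_1=O(\theta k_1^{5/3})=O(n^{1+\eta})$.

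Finally, the list above with $i=1$ shows that $\cR(K/n^{2/5})^{-1}$ has cost $N+n^{1+\eta}$. This matrix equals $n^{4/5}(n^{4/5}I+K^\top K)^{-1}$. The relations \eqref{eq:chain1} and \eqref{eq:chain2} do not depend on the right-hand side, so the solver may be called on adaptively chosen vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $K$ and $L$ be the matrices of the flow $x$. Put $D=X'X^{-1}$ and $\ell=n^{2/5}$. Then $B^\top X'^2B=L^\top(K^\top D^2K)L$, so it suffices to invert $K^\top D^2K$.

Obtain $\bar D$ from $D$ by replacing each diagonal entry in $[\frac12,2]$ with $1$. Then $\bar D^2\asymp D^2$. Since $\|\ln x'-\ln x\|^2\le\ell$, at most $\ell/(\ln2)^2\le3\ell$ diagonal entries of $\bar D$ differ from $1$. Let $\Omega$ be the $n\times n$ diagonal matrix with $\Omega_s=\min_a\bar D_{s,a}^2$. As $JK=I$, every $y$ satisfies
\[ y^\top\Omega y=\sum_s\Omega_s\big((Ky)_{s,1}+(Ky)_{s,2}\big)^2\le2\,y^\top K^\top\bar D^2Ky. \]
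Hence the matrix $W:=\ell^2\Omega+K^\top\bar D^2K$ obeys
\begin{equation}\label{eq:W}
K^\top\bar D^2K\preceq W\preceq(1+2\ell^2)K^\top\bar D^2K .
\end{equation}
By \eqref{eq:flow} and the assumed lower bounds on $x$ and $x'$, these matrices and their inverses are polynomially bounded.

Let $W_0=\ell^2I+K^\top K$. Then $W=W_0+Y^\top\Delta Y$, where $Y$ consists of $O(\ell)$ rows of $I$ and of $K$. The matrix $\Delta$ is diagonal and polynomially bounded, and its diagonal entries have absolute value at least $3/4$. The Woodbury identity gives
\[ W^{-1}=W_0^{-1}-W_0^{-1}Y^\top\Xi^{-1}YW_0^{-1},\qquad\Xi:=\Delta^{-1}+YW_0^{-1}Y^\top. \]
It also gives $\Xi^{-1}=\Delta-\Delta YW^{-1}Y^\top\Delta$, so $\Xi^{-1}$ is polynomially bounded. It is therefore enough to compute $\Xi$ to inverse-polynomial accuracy.

Computing $\Xi$ takes $O(\ell)$ calls to the solver of Lemma~\ref{lem:ridge}. Inverting it takes $O(\ell^3)\le O(\ell n)$ operations. After that, $W^{-1}$ has cost $N+n^{1+\eta}$, since $\ell^2\le n$. By \eqref{eq:W} and Lemma~\ref{lem:precond}, the matrix $(K^\top D^2K)^{-1}$ has cost $\ell(N+n^{1+\eta})$, including the time spent on $\Xi$.
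\end{proof}

\subsection{The lemma on path following}\label{app:path}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The list has $O(\alpha^{-1}\ln\Lambda)=\tO(\sqrt n)$ cost vectors. Each is polynomially bounded, since the initial $x$ is at least $\frac14\one$. Define the centrality
\[ \cen(x,c):=\min_v\|X(c+Bv)-\one\|. \]
Line 6 approximates its minimizer $v^*$. We show by induction that, at the start of each step, $x$ is a flow and $\cen(x,c)\le1/3$. At the first step, $\|B^\top x-\one\|_\infty\le1/4$ and the centrality is zero.

\emph{One step.} By \eqref{eq:flow}, the matrix $XB$ is polynomially bounded. So for large $C$ we have $\|z\|\le0.35$. Thus $x^+=X(\one-z)$ is positive, and $\|\ln x^+-\ln x\|\le0.35/0.65<1$. The normal equations for $v^*$ give
\[ B^\top(x^+-x)=-B^\top X^2B(v-v^*). \]
For large $C$, these changes sum to at most $1/4$ in sup-norm over all steps. Hence $x^+$ is a flow. Moreover, $x_j^+(c+Bv)_j=(1-z_j)(1+z_j)=1-z_j^2$, so
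\[ \cen(x^+,c)\le\|z\|^2\le1/8. \]

\emph{Changing the cost vector.} Rescaling $c$ and $v$ together gives
\[ \cen(x^+,(1\pm\alpha)c)\le(1+\alpha)/8+\alpha\sqrt{2n}<1/3. \]
When the list switches to $-\mu_0r$, the cost vector changes by at most $2\mu_0$ in sup-norm. By \eqref{eq:flow}, the centrality is then at most $1/8+2\mu_0\cdot2n/\beta=1/8+1/10<1/3$. This completes the induction.

\emph{Lower bound on the iterates.} Let $\sigma=c+Bv^*$, so that $x_j\sigma_j\in[\frac23,\frac43]$ for all $j$. The vector $\bar x=\bar x(B^\top x)$ is a flow with $\bar x\ge\frac14\one$ and $B^\top\bar x=B^\top x$. Therefore
\[ \tfrac14\|\sigma\|_1\le\bar x^\top\sigma=x^\top\sigma+c^\top(\bar x-x)\le3n+\frac{4n}\beta\|c\|_\infty. \]
It follows that $x_j\ge2/(3\sigma_j)\ge\Lambda^{-O(1)}$. The same holds for $x^+\ge0.65\,x$.

\emph{The output.} At the last step $c=-\mu r$, with $\mu\ge\mu_1$. Let $\sigma=Bv-\mu r$, and let $x$ be the flow at the start of that step. Then $x_j\sigma_j\in[0.65,1.35]$, so $\sigma>0$. By \eqref{eq:flow}, each state has an action with $x_{s,a}\ge1/4$, and hence $\min_a\sigma_{s,a}\le6$. For $w=v/\mu$, this says that
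\[ 0\le w(s)-\max_a\{r(s,a)+Q_{s,a}w\}\le6/\mu\qquad\text{for all }s. \]
The operator in \eqref{eq:binary} is a contraction with factor $1-\beta$. So
\[ \|w-w^*\|_\infty\le\frac6{\beta\mu_1}=\frac{(1-\gamma)\varepsilon}6. \]
Dividing by $(1-\beta)^{d-1}\ge1/3$ gives $\|\widehat V-V_\gamma^*\|_\infty\le(1-\gamma)\varepsilon/2$.
\end{proof}

\end{document}
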